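# A Short Proof of the Clustered Nyström Error Bound

Claude

*Autonomous unpublished manuscript*

Abstract— **The clustered Nyström method rests on a theorem of Zhang and Kwok, which bounds the error of a low-rank kernel approximation in terms of the quantization error of the landmark points. In this paper, we prove that theorem in a few lines. The Nyström residual vanishes when either argument is a landmark, so it equals its own mixed difference. This bounds the error matrix, entry by entry, by the sum of two rank-one matrices. The proof needs no virtual samples, block decomposition, feature space, or positive definiteness. It also improves the original bound by a factor of at least the largest cluster size, and the improved bound is attained for every choice of its parameters.**

Index Terms— **Error bound, indefinite kernel, kernel matrix, low-rank approximation, Nyström method, quantization error.**

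## I. Introduction

Many learning algorithms see their data only through a kernel matrix. Given samples $x_1,\dots,x_n\in\mathbb R^d$ and a symmetric real kernel $k$, this is the matrix $K$ with $K_{ij}=k(x_i,x_j)$. When $K$ is too large to store, the Nyström method [1] picks landmark points $z_1,\dots,z_m\in\mathbb R^d$ and replaces $K$ by $EW^{-1}E'$. Here $E_{iq}=k(x_i,z_q)$ and $W_{pq}=k(z_p,z_q)$, the matrix $W$ is assumed invertible, and a prime denotes the transpose. The error is

$$\mathcal E=\|K-EW^{-1}E'\|_F. \tag{1}$$

Zhang and Kwok [2] showed that this error is small when the landmarks quantize the data well (see also [3]). Let $\bar x_i$ be a landmark closest to $x_i$, and let

$$e=\sum_{i=1}^n\|x_i-\bar x_i\|^2$$

be the quantization error. The samples assigned to one landmark form a cluster, and $T$ denotes the largest cluster size. Their main theorem [2, Prop. 4] is the following.

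*Proposition 1 (Zhang and Kwok):* Suppose that

$$\big(k(a,b)-k(\tilde a,\tilde b)\big)^2\le C\big(\|a-\tilde a\|^2+\|b-\tilde b\|^2\big) \tag{2}$$

whenever $a,b,\tilde a,\tilde b$ are samples or landmarks. Then

$$\mathcal E\le 4T\sqrt{mCeT}+mCTe\,\|W^{-1}\|_F. \tag{3}$$

Since $e$ is the $k$-means objective, this result motivates the use of cluster centers as landmarks, both in [2] and in later work such as [4].

In this paper, we give a direct proof, under the same hypotheses, of the stronger bound

$$\mathcal E\le 2\sqrt{nCe}+mCe\,\|W^{-1}\|_2, \tag{4}$$

where $\|\cdot\|_2$ is the spectral norm. The landmarks need not be samples, and the kernel may be indefinite.

Section II reviews the earlier arguments and what we take from them. Section III contains the proof. Section IV gives examples with equality in (4), and Section V concludes.

## II. Related Works

We know of three kinds of argument that bound the Nyström error by distances to the landmarks. They use a block decomposition (Section II-A), entrywise perturbation (Section II-B), or positivity (Section II-C). Section II-D compares them with ours. Throughout, we write

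$$v(x)=\big(k(x,z_1),\dots,k(x,z_m)\big)',\qquad r(x,y)=k(x,y)-v(x)'W^{-1}v(y). \tag{5}$$

The residual $r$ is symmetric, and the error matrix $R=K-EW^{-1}E'$ has entries $R_{ij}=r(x_i,x_j)$.

### A. Block Decomposition

The proof in [2] first pads every cluster to size $T$ with virtual samples. It then splits the data into $T$ groups, each with one point from every cluster, so that the kernel matrix falls into $T^2$ blocks of the same shape as $W$. The error on each block is expanded in three difference matrices and bounded by four terms. The four resulting double sums are estimated by the Cauchy–Schwarz inequality.

### B. Entrywise Perturbation

Cai, Nagy, and Xi [5, Th. 3.2] and Cai, Chow, and Xi [6, Th. 2.1] study the maximum norm, also for indefinite kernels. With $\epsilon_i=\|v(x_i)-v(\bar x_i)\|$, their perturbation lemma for bilinear forms gives

$$|R_{ij}|\le|k(x_i,x_j)-k(\bar x_i,\bar x_j)|+\epsilon_i+\epsilon_j+\|W^{-1}\|_2\,\epsilon_i\epsilon_j.$$

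We follow them in working with single entries. However, applying (2) to this estimate and taking the Frobenius norm gives the first-order term $(\sqrt2+2\sqrt m)\sqrt{nCe}$. For equal clusters and $m\ge4T^2$, this exceeds the first term of (3), so the estimate does not yield Proposition 1 as it stands.

### C. Positivity

For a positive semidefinite kernel, $r(x,x)$ is the squared distance, in feature space, from $x$ to the span of the landmarks. Moreover, $R$ is positive semidefinite, so $\mathcal E\le\operatorname{tr}R$. Oglic and Gärtner [7] work in feature space to analyze kernel $k$-means++ landmarks. Kohout [8, Th. 2.6] bounds the mean of $r(x,x)$ by the quantization error for the Gaussian kernel. Jeong, Townsend, and Wang [9, Lemma 2.2] reorder Cholesky pivots to obtain, in our notation, $0\le R_{ii}\le4\sqrt C\|x_i-\bar x_i\|$ for positive definite Lipschitz kernels.

Summing the last estimate proves (3) for those kernels. But neither hypothesis (2) nor the proof in [2] requires positivity, and Section IV shows that such diagonal estimates fail without it.

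### D. Comparison

Table I lists the steps of each argument.

TABLE I
ROUTES TO THE BOUND (3)

| Argument | Steps besides applying (2) | Yields (3) |
|---|---|---|
| Blocks [2] | Padding; grouping; block expansion; four double sums | In full |
| Perturbation [5], [6] | Exactness at pairs of landmarks; perturbation lemma; summing four terms | For some parameter ranges |
| Positivity [9] | Positivity of $R$; reduction to one landmark; one-landmark estimate; trace bound; Cauchy–Schwarz | For positive definite kernels |
| This paper | Vanishing of $r$ at landmarks; one mixed difference; two rank-one norms | In full |

The ingredients of our proof are not new. The vanishing of $r$ is the interpolation property of cross approximation [9], [10]. Identity (8) below is an instance of the invariance of a Schur complement under row and column operations. Written out, it agrees entry by entry with the block expansion in [2, proof of Prop. 3]. The diagonal case of the mixed difference also appears in [9].

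The simplification lies in how these are combined. The vanishing of $r$ gives the identity at every entry at once, which removes the need for blocks. Keeping the first-order terms together avoids the factor $\sqrt m$ of Section II-B. Since the identity is exact and holds off the diagonal, positivity is needed neither to bound the diagonal nor to pass to the other entries.

## III. Error Analysis by Mixed Differences

We begin with an observation on the residual (Section III-A), use it to bound one entry (Section III-B), and then take the norm (Section III-C). These three steps are the whole proof. Section III-D is a supplement on positive semidefinite kernels.

### A. Observation

*Proposition 2:* If $x$ or $y$ is a landmark, then $r(x,y)=0$.

*Proof:* The vector $v(z_q)$ is the $q$th column of $W$, so $W^{-1}v(z_q)$ is the $q$th unit vector. Hence $r(x,z_q)=k(x,z_q)-k(x,z_q)=0$. The other case follows by symmetry. ∎

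### B. Error of a Single Entry

Put $\delta_i=\sqrt C\,\|x_i-\bar x_i\|$. We use only the following special case of (2): for every sample or landmark $b$,

$$|k(x_i,b)-k(\bar x_i,b)|\le\delta_i. \tag{6}$$

*Proposition 3:* Under (2), for all $i$ and $j$,

$$|R_{ij}|\le2\delta_i+m\|W^{-1}\|_2\,\delta_i\delta_j. \tag{7}$$

*Proof:* For a function $f$ of two points, form the mixed difference

$$\Delta f=\big[f(x_i,x_j)-f(\bar x_i,x_j)\big]-\big[f(x_i,\bar x_j)-f(\bar x_i,\bar x_j)\big].$$

By Proposition 2, the last three terms of $\Delta r$ vanish. So, by (5) and bilinearity,

$$R_{ij}=\Delta r=\Delta k-\big(v(x_i)-v(\bar x_i)\big)'W^{-1}\big(v(x_j)-v(\bar x_j)\big). \tag{8}$$

By (6), each of the two brackets in $\Delta k$ has absolute value at most $\delta_i$, and the two vectors in (8) have lengths at most $\sqrt m\,\delta_i$ and $\sqrt m\,\delta_j$. This gives (7). ∎

### C. Error of the Whole Kernel Matrix

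*Proposition 4:* Under (2), the bound (4) holds, and hence so does (3).

*Proof:* Let $\delta=(\delta_1,\dots,\delta_n)'$, so that $\|\delta\|^2=Ce$, and let $\mathbf 1\in\mathbb R^n$ be the all-ones vector. A rank-one matrix $ab'$ has Frobenius norm $\|a\|\,\|b\|$. Thus (7) and the triangle inequality give

$$\mathcal E\le2\|\delta\mathbf 1'\|_F+m\|W^{-1}\|_2\,\|\delta\delta'\|_F=2\sqrt{nCe}+mCe\,\|W^{-1}\|_2.$$

Finally, (3) follows from $n\le mT$, $T\ge1$, and $\|W^{-1}\|_2\le\|W^{-1}\|_F$. ∎

This proves Proposition 1. The first term of (3) has been reduced by a factor of at least $2T$, and the second by a factor of at least $T$.

### D. Positive Semidefinite Kernels

Identity (8) also recovers the bound of Section II-C, with the constant 2 in place of 4 under hypothesis (2).

*Proposition 5:* If $k$ is positive semidefinite and satisfies (2), then $\mathcal E\le2\sqrt{nCe}$.

*Proof:* With $M=[\,I,\ -EW^{-1}\,]$, we have

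$$R=M\begin{bmatrix}K&E\\E'&W\end{bmatrix}M',$$

so $R$ is positive semidefinite and $\mathcal E\le\operatorname{tr}R$. For $i=j$, the term subtracted in (8) is nonnegative, so $R_{ii}\le2\delta_i$. Therefore $\operatorname{tr}R\le2\sum_i\delta_i\le2\sqrt{nCe}$. ∎

For these kernels, Propositions 1–5 remain true when $W$ is singular, with the pseudoinverse $W^+$ in place of $W^{-1}$. Indeed, if $Wu=0$, then positivity of the kernel matrix on $x,z_1,\dots,z_m$ gives $k(x,x)+2t\,u'v(x)\ge0$ for all real $t$, so $u'v(x)=0$. Hence $v(x)$ lies in the range of $W$, and $v(x)'W^+W=v(x)'$. This is Proposition 2, and the other proofs are unchanged.

## IV. Extremal Examples

In this section, we show that no smaller function of $n$, $m$, $C$, $e$, and $\|W^{-1}\|_2$ can replace the right side of (4). Samples may be repeated.

*Proposition 6:* Let $n,m\ge1$ be integers and let $C,e,w>0$. There are a symmetric kernel satisfying (2) on all of $\mathbb R$, and $n$ samples and $m$ landmarks with quantization error $e$, such that $W=wI$ and equality holds in (4).

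*Proof:* Put $h=\sqrt{e/n}$, $\eta=\sqrt C\,h$, and $L=2h+w/\sqrt C$. Let $z_p=pL$ for $p=1,\dots,m$, and place each sample at any one of the points $z_p+h$. Since $L>2h$, the landmark closest to $z_p+h$ is $z_p$. The quantization error is therefore $nh^2=e$.

Let $\Omega$ consist of the $2m$ points $z_p$ and $z_p+h$. Define $k_0$ on $\Omega^2$ by

$$k_0(z_p+sh,\ z_q+th)=w\,[p=q]+\eta\,[s\ne t],\qquad s,t\in\{0,1\},$$

where $[\cdot]$ is 1 if the condition holds and 0 otherwise.

Consider two distinct points of $\Omega^2$. If they have the same indices $(p,q)$, they are at least $h$ apart and their values differ by at most $\eta$. Otherwise they are at least $L-h=(w+\eta)/\sqrt C$ apart and their values differ by at most $w+\eta$. So $k_0$ is $\sqrt C$-Lipschitz. Extend it by McShane's formula [11]:

$$k(a,b)=\min_{\omega\in\Omega^2}\Big\{k_0(\omega)+\sqrt C\,\|(a,b)-\omega\|\Big\}.$$

This function is symmetric and agrees with $k_0$ on $\Omega^2$. As a minimum of $\sqrt C$-Lipschitz functions, it satisfies (2) everywhere.

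Now $W=wI$. In (8), we have $\Delta k=-2\eta$, and every coordinate of $v(x_i)-v(\bar x_i)$ equals $\eta$. Every entry of $R$ is thus $-2\eta-m\eta^2/w$, and

$$\mathcal E=n\big(2\eta+m\eta^2/w\big)=2\sqrt{nCe}+mCe\,\|W^{-1}\|_2.\qquad∎$$

Letting $w\to0$ shows that the term involving $W^{-1}$ cannot be dropped under (2) alone. This is true even for stationary kernels. For instance, $k(a,b)=w+|a-b|$ satisfies (2) with $C=2$. With one landmark at $0$ and one sample at $1$, it gives $e=1$ and $R_{11}=-2-1/w$, which is negative and unbounded. The trace argument of Section II-C therefore cannot cover all the kernels in Proposition 1.

## V. Conclusion

The error bound of Zhang and Kwok follows from the fact that the Nyström residual equals its own mixed difference. The resulting estimate does not involve the cluster sizes and is the best possible in its parameters. The inverse of the landmark matrix is unavoidable in the bound for general symmetric kernels, and the same identity removes it for positive semidefinite ones.
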